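# A proximal bundle method that converges strongly in Hilbert spaces without a boundedness assumption on the subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij, Bello Cruz and de Oliveira introduced a limited-memory proximal bundle method whose stability centers converge strongly to the solution nearest to the starting point. Their theorem requires the subdifferential of the objective to be bounded on bounded sets, which is a real restriction in infinite dimension. We assume only that the convex objective is finite and continuous at every feasible point and that a solution exists. We prove three results: (a) with the minimal projection set, their method converges strongly to the nearest solution, with no change to the algorithm; (b) with the tighter projection set that they recommend, it can fail even to approach the optimal value; (c) a safeguard that needs no extra oracle call and acts only finitely often restores strong convergence for all admissible projection sets. The analysis also removes the boundedness assumption from the classical proximal bundle method, provided that the models are built from the linearizations and aggregates generated by the method.

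**Keywords** Convex optimization, Nonsmooth optimization, Proximal bundle method, Strong convergence, Unbounded subgradients

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C25

## 1 Introduction

We consider the problem

$$f_*:=\min_{x\in X}f(x), \tag{1}$$

posed on a nonempty closed convex subset $X$ of a real Hilbert space $\mathcal H$. Our standing assumptions are that $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex, that it is finite and continuous at every point of $X$, and that the solution set $\mathcal S_*$ is nonempty. Every lower semicontinuous convex function $f:\mathcal H\to\mathbb R$ meets the continuity requirement. We fix $x_0\in X$ and write $x_*:=P_{\mathcal S_*}(x_0)$ for the solution nearest to it.

A proximal bundle method keeps a stability center $\hat x_\ell$ and a polyhedral lower model $f_k^M$ of $f$. It computes the trial point

$$x_{k+1}:=\arg\min\Big\{f_k^M(x)+\frac1{2t_k}\|x-\hat x_\ell\|^2:\ x\in X\Big\} \tag{2}$$

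and, for a fixed $\gamma\in(0,1)$, tests whether

$$f(x_{k+1})\le f(\hat x_\ell)-\gamma v_k,\qquad v_k:=f(\hat x_\ell)-f_k^M(x_{k+1}). \tag{3}$$

If (3) fails, the iteration is a *null step* and the center is kept. If it holds, the iteration is a *descent step*, and the classical method takes $x_{k+1}$ as the new center. Aggregation [11] allows the model to have as few as two affine pieces.

Van Ackooij, Bello Cruz and de Oliveira [13] take instead $\hat x_{\ell+1}=P_{\mathbb X_k}(x_0)$, where $\mathbb X_k$ is an outer approximation of $\mathcal S_*$ in the manner of Haugazeau [10, 3]. They propose a *minimal* projection set, defined by two inequalities, and a tighter one that also involves the model; see (11) and (12) below. Their main result [13, Theorem 1] covers every closed convex set between $\mathcal S_*$ and the minimal set. It assumes that

$$\partial f\ \text{is bounded on bounded sets}, \tag{B}$$

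and concludes that:

(i) the stability centers converge strongly to $x_*$;

(ii) they all lie in the ball having the segment $[x_0,x_*]$ as a diameter;

(iii) if there are finitely many centers, the last one is $x_*$ and the null iterates converge strongly to it.

Assumption (B) is customary in this area [1, 6]. As pointed out in [13], it is also used in the analysis of the classical method by Correa and Lemaréchal [7]. The recent complexity results of [8, 12] are set in finite dimension, where (B) is automatic for finite convex functions.

The closest result we know that avoids (B) is due to Bauschke, Chen and Wang [2]. Their projection method applies to subgradient projectors of continuous convex functions, but it works with nested sets, so every cut is retained. Normalized subgradient methods also dispense with global Lipschitz bounds; see [9] and its account of Shor's analysis. Neither approach covers a bundle method that discards information.

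This paper makes the following contributions, all under the standing assumptions:

- With the minimal projection set, the algorithm of [13] has properties (i)–(iii) without (B). The algorithm is not modified, and its bundle management is not restricted.
- The same holds for arbitrary admissible projection sets once a simple safeguard is added. The safeguard acts only finitely often. Under (B) it can be made inactive, so Theorem 1 below contains [13, Theorem 1].
- In both cases, the whole sequence of trial points converges strongly to $x_*$ if the prox-parameters are bounded above.
- The safeguard cannot simply be omitted. With the tighter set recommended in [13], the unmodified method can fail on a continuous convex function (Theorem 2).
- Assumption (B) can also be dropped for the classical proximal bundle method, with models made of generated linearizations and aggregates, and for the strongly convergent subgradient method of Bello Cruz and Iusem [6], which uses the value $f_*$.

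Section 2 discusses (B) and the local estimate that replaces it. Section 3 describes the method, and Section 4 proves its convergence. Section 5 contains the counterexamples.

**Notation.** The inner product and the norm of $\mathcal H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $B[x,r]$ for a closed ball, $P_C$ for the projection onto a nonempty closed convex set $C$, and $\rightharpoonup$ for weak convergence. We put $R:=\|x_*-x_0\|$. The standing assumptions imply that $\partial f(x)\neq\emptyset$ for all $x\in X$ and that the restriction of $f$ to $X$ is weakly lower semicontinuous [4].

## 2 The boundedness assumption

Assumption (B) already fails for elementary Lagrangian duals with infinitely many constraints. Suppose that in each period $n\ge1$ a demand $d_n\in[0,n]$ must be met at unit cost by a plant of capacity $n$, where $d$ has finite support. The dual problem is (1) with $\mathcal H=\ell^2$, $X$ the nonnegative cone, and

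$$f(x)=\sum_{n\ge1}n\max\{x(n)-1,0\}-\langle d,x\rangle .$$

Near any point of $\ell^2$ only finitely many terms are nonzero, so $f$ is continuous. At twice the $n$-th unit vector it takes the value $n-2d_n$. Thus $f$ is not Lipschitz on $B[0,2]$, and (B) fails.

The usual convergence proofs bound an error by the product of a step length and a subgradient norm. The step lengths tend to zero, and (B) controls the other factor. We shall use the following standard consequence of continuity instead. It says that a steep linearization is very low near any fixed feasible point.

**Lemma 1** *For each $z\in X$ there are $r,M>0$ such that*

$$f(y)+\langle g,x-y\rangle\le M-r\|g\|\qquad\text{for all } y\in X,\ g\in\partial f(y),\ x\in B[z,r]. \tag{4}$$

*Moreover, if $y_n\in X$, $g_n\in\partial f(y_n)$ and $\|g_n\|\to\infty$, then $(y_n)$ has no strong cluster point.*

*Proof* Choose $r,M$ such that $|f|\le M$ on $B[z,2r]$. The subgradient inequality at $x+rg/\|g\|$, or at $x$ if $g=0$, gives (4). For $y\in X\cap B[z,r]$, taking $x=y$ gives $\|g\|\le2M/r$. A strong cluster point of $(y_n)$ would belong to $X$, so the second claim follows. □

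## 3 The proximal bundle method

The oracle returns arbitrary subgradients $g_k\in\partial f(x_k)$ and $\hat g_\ell\in\partial f(\hat x_\ell)$. They define the linearizations

$$f_k^L(x):=f(x_k)+\langle g_k,x-x_k\rangle,\qquad \hat f_\ell^L(x):=f(\hat x_\ell)+\langle\hat g_\ell,x-\hat x_\ell\rangle .$$

After (2) is solved, we form the aggregate subgradient, the aggregate linearization and its error:

$$p_k:=\frac{\hat x_\ell-x_{k+1}}{t_k},\qquad A_k(x):=f_k^M(x_{k+1})+\langle p_k,x-x_{k+1}\rangle,\qquad \hat e_k:=f(\hat x_\ell)-A_k(\hat x_\ell). \tag{5}$$

The model is $f_k^M:=\max_{L\in\mathcal B_k}L$. The bundle $\mathcal B_k$ is a finite set of affine functions, chosen among the $f_j^L$ with $j\le k$, the $A_j$ with $j<k$, and the linearizations at the centers found so far.

Let $D_k$ be the optimal value of (2). Expanding the squares gives

$$A_k(x)=D_k+\frac{\|x-x_{k+1}\|^2-\|x-\hat x_\ell\|^2}{2t_k}\qquad(x\in\mathcal H). \tag{6}$$

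The next relations are well known [7, 13]. We include the proof, which needs no constraint qualification.

**Proposition 1** *At every iteration $k$, with current center $\hat x_\ell$,*

$$A_k\le f_k^M\le f\quad\text{on } X, \tag{7}$$

$$\hat e_k\ge0,\qquad v_k=\hat e_k+t_k\|p_k\|^2,\qquad \tfrac12v_k\le f(\hat x_\ell)-D_k\le v_k, \tag{8}$$

$$f(\hat x_\ell)\le f_*+v_k+\sqrt{v_k/t_k}\;\|\hat x_\ell-x_*\|. \tag{9}$$

*If iterations $i<j$ have the same center, $t_j\le t_i$ and $A_i\in\mathcal B_j$, then*

$$D_i+\frac{\|x_{j+1}-x_{i+1}\|^2}{2t_i}\le D_j. \tag{10}$$

*Proof* Let $x\in X$ and $s\in(0,1]$. Compare the objective of (2) at $x_{k+1}$ and at $x_{k+1}+s(x-x_{k+1})$. Convexity of the model yields

$$0\le s\,[f_k^M(x)-A_k(x)]+\frac{s^2}{2t_k}\|x-x_{k+1}\|^2 .$$

Dividing by $s$ and letting $s\to0$ gives $A_k\le f_k^M$ on $X$. By induction, every member of every bundle minorizes $f$ on $X$. This proves (7), and hence $\hat e_k\ge0$.

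The formula for $v_k$ follows from (5). Since $f(\hat x_\ell)-D_k=\hat e_k+\frac12t_k\|p_k\|^2$, we obtain (8). Next,

$$f_*\ge A_k(x_*)=f(\hat x_\ell)-\hat e_k+\langle p_k,x_*-\hat x_\ell\rangle,$$

which together with (8) gives (9).

Finally, if $A_i\in\mathcal B_j$, then

$$A_i(x_{j+1})\le f_j^M(x_{j+1})=D_j-\frac{\|x_{j+1}-\hat x_\ell\|^2}{2t_j}.$$

Substituting (6) on the left and using $t_j\le t_i$ gives (10). □

### 3.1 Choice of the projection set

Put $f_k^{\rm best}:=\min_{1\le j\le k+1}f(x_j)$. The two projection sets of [13] are

$$\mathbb X_k^{\min}:=\big\{x\in X:\ \hat f_\ell^L(x)\le f_k^{\rm best},\ \ \langle x_0-\hat x_\ell,x-\hat x_\ell\rangle\le0\big\}, \tag{11}$$

$$\mathbb X_k^{M}:=\big\{x\in\mathbb X_k^{\min}:\ f_k^M(x)\le f_k^{\rm best}\big\}. \tag{12}$$

The second inequality in (11) is the *angular constraint*. We call a set $\mathbb X_k$ *admissible* if it is closed and convex and $\mathcal S_*\subseteq\mathbb X_k\subseteq\mathbb X_k^{\min}$. We denote by $Y_\ell$ the set that produced the current center, so that $\hat x_\ell=P_{Y_\ell}(x_0)$, with $Y_0:=X$.

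**Proposition 2** *If $\mathcal S_*\subseteq Y_\ell$, then (11) and (12) are admissible.*

*Proof* Both sets are closed and convex. Let $z\in\mathcal S_*$. Then $\hat f_\ell^L(z)$ and $f_k^M(z)$ are at most $f_*\le f_k^{\rm best}$. Every point of $Y_\ell$ satisfies the angular constraint, because $\hat x_\ell=P_{Y_\ell}(x_0)$. □

Our safeguard prevents extra constraints from being introduced when the subgradient at the center is large. Given $\Gamma\ge0$, we require

$$\mathbb X_k\supseteq Y_\ell\cap\mathbb X_k^{\min}\qquad\text{whenever}\qquad\|\hat g_\ell\|>\Gamma_\ell:=\Gamma+\sum_{j<\ell}\frac1{1+\|\hat g_j\|^2}. \tag{13}$$

The minimal set always satisfies (13). One may therefore use (12) when $\|\hat g_\ell\|\le\Gamma_\ell$ and (11) otherwise, at the cost of storing one more number.

### 3.2 The algorithm

**Algorithm 1**

**Step 0.** (Initialization) Choose $\gamma\in(0,1)$, $t_0\ge t_{\min}>0$, $\Gamma\ge0$ and tolerances $\mathrm{Tol}_{\hat e},\mathrm{Tol}_p\ge0$. Call the oracle at $x_0$. Set $k=\ell=0$, $\hat x_0=x_0$, $\hat g_0=g_0$, $Y_0=X$ and $\mathcal B_0=\{f_0^L\}$.

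**Step 1.** (Trial point) Solve (2) and compute $v_k$, $p_k$, $A_k$ and $\hat e_k$.

**Step 2.** (Stopping test) Stop if $\hat e_k\le\mathrm{Tol}_{\hat e}$ and $\|p_k\|\le\mathrm{Tol}_p$.

**Step 3.** (Oracle call) Call the oracle at $x_{k+1}$.

- **Step 3.1.** (Descent step) If (3) holds, choose an admissible $\mathbb X_k$ satisfying (13). Set $Y_{\ell+1}=\mathbb X_k$ and $\hat x_{\ell+1}=P_{\mathbb X_k}(x_0)$, and call the oracle at $\hat x_{\ell+1}$. Increase $\ell$ by one and choose $t_{k+1}\ge t_k$.
- **Step 3.2.** (Null step) Otherwise, choose $t_{k+1}\in[t_{\min},t_k]$.

**Step 4.** (Bundle management) Choose any bundle $\mathcal B_{k+1}$ containing $f_{k+1}^L$ and $A_k$. Increase $k$ by one and return to Step 1.

The algorithm is well defined by Proposition 2 and induction. Apart from (13), it is the method of [13]. Step 4 allows two-element bundles, and it also allows discarded linearizations and aggregates to be brought back.

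## 4 Convergence analysis

We begin with the standard geometry of Haugazeau-type methods; compare [3] and [13, Propositions 3 and 5]. For any $z\in\mathcal H$, the angular constraint $\langle x_0-\hat x_\ell,z-\hat x_\ell\rangle\le0$ is equivalent to

$$\|z-\hat x_\ell\|^2\le\|z-x_0\|^2-\|\hat x_\ell-x_0\|^2. \tag{14}$$

**Proposition 3** *The stability centers have the following properties.*

(a) *They lie in $B[(x_0+x_*)/2,\,R/2]$. A center that belongs to $\mathcal S_*$ equals $x_*$.*

(b) *The numbers $\|\hat x_\ell-x_0\|$ are nondecreasing and at most $R$, and $\sum_\ell\|\hat x_{\ell+1}-\hat x_\ell\|^2\le R^2$.*

(c) *If there are infinitely many centers and $\liminf_\ell f(\hat x_\ell)=f_*$, then $\hat x_\ell\to x_*$ strongly.*

*Proof* Since $x_*\in Y_\ell$,

$$\Big\|\hat x_\ell-\frac{x_0+x_*}2\Big\|^2-\frac{R^2}4=\langle x_0-\hat x_\ell,x_*-\hat x_\ell\rangle\le0,$$

and (14) gives

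$$\|x_*-\hat x_\ell\|^2\le R^2-\|\hat x_\ell-x_0\|^2. \tag{15}$$

Every solution is at distance at least $R$ from $x_0$, so (a) follows. For (b), apply (14) to $z=\hat x_{\ell+1}$, sum over $\ell$ and use (15).

In case (c), some subsequence along which $f(\hat x_\ell)\to f_*$ converges weakly. Its limit is a solution, by weak lower semicontinuity. Hence $\lim_\ell\|\hat x_\ell-x_0\|\ge R$, and (15) gives the conclusion. □

In Sections 4.1 and 4.2 we suppose that the algorithm does not stop. In each case, the main task is to show that the relevant subgradient norms cannot tend to infinity.

### 4.1 Finitely many stability centers

Suppose that every iteration $k\ge\bar k$ is a null step with center $\hat x$. Nothing in this subsection depends on how $\hat x\in X$ was obtained. After a translation we may assume that $\hat x=0$. We write $u_k:=x_{k+1}$, so that $p_k=-u_k/t_k$. For $k\ge\bar k$ the parameters $t_k$ are nonincreasing, with a limit $t\ge t_{\min}$.

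**Lemma 2** *The sequence $(D_k)_{k\ge\bar k}$ is nondecreasing with a finite limit $D$. The number $U:=\sup_{k\ge\bar k}\|u_k\|$ is finite, and $\|u_{k+1}-u_k\|\to0$. The numbers*

$$E_k:=4D_k+2U^2/t_k\qquad(k\ge\bar k)$$

*are nondecreasing with a finite limit $E$, and*

$$t\,\|p_i-p_j\|^2\le E_j-E_i\qquad\text{whenever }\ \bar k\le i<j\ \text{ and }\ A_i\in\mathcal B_j. \tag{16}$$

*Proof* Step 4 makes (10) applicable to consecutive indices, and $D_k\le f(\hat x)$ by (8). This gives the claims on $D_k$ and on $\|u_{k+1}-u_k\|$. By (8) again,

$$\|u_k\|^2\le t_kv_k\le2t_{\bar k}\,(f(\hat x)-D_{\bar k}),$$

so $U<\infty$. The monotonicity and convergence of $(E_k)$ follow. For $i,j$ as in (16), inequality (10) gives

$$\|p_i-p_j\|^2\le\frac{2\|u_i-u_j\|^2}{t_i^2}+2U^2\Big(\frac1{t_j}-\frac1{t_i}\Big)^2\le\frac{4(D_j-D_i)}t+\frac{2U^2}t\Big(\frac1{t_j}-\frac1{t_i}\Big).\qquad\square$$

If all aggregates were retained, (10) would make $(u_k)$ a Cauchy sequence, and Lemma 1 would bound the subgradients. With a compressed bundle, (10) only shows that the steps are square summable. The next lemma overcomes this difficulty. We select a weak cluster point at which strong convergence fails by the largest amount. We then trace the aggregates backwards to an affine function that is incompatible with this failure.

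**Lemma 3** *We have $\liminf_k\|g_k\|<\infty$.*

*Proof* Suppose that $\|g_k\|\to\infty$. By Lemma 1, $(u_k)$ has no strong cluster point.

*Step 1: an extremal cluster point.* Let $\Omega$ be the set of weak subsequential limits of the pairs $(u_k,\|u_k\|^2)$ in $\mathcal H\times\mathbb R$. These pairs lie in a closed ball of a separable closed subspace, and the weak topology of that ball is compact and metrizable. Hence $\Omega$ is nonempty and weakly compact.

Suppose that a subsequence converges weakly to $(z',s')\in\Omega$, and put $\sigma':=s'-\|z'\|^2$. Then $z'\in X$, and $\|u_k-z'\|^2\to\sigma'$ along the subsequence. In particular $\sigma'>0$. By (6), along the same subsequence,

$$A_k(x)\to D+\frac{\sigma'+\|x-z'\|^2-\|x\|^2}{2t}\qquad\text{for every }x\in\mathcal H. \tag{17}$$

The function $(z',s')\mapsto s'-\|z'\|^2$ is weakly upper semicontinuous. It therefore attains its maximum $\sigma>0$ over $\Omega$ at some pair $(z,s)$. Fix $K\ge\bar k$ such that

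$$E-E_K\le\frac\sigma{4t}. \tag{18}$$

Fix also an infinite set $N$ of indices $n\ge K$ along which $(u_n,\|u_n\|^2)\rightharpoonup(z,s)$.

*Step 2: tracing the aggregates backwards.* For $n\in N$ and $K\le j\le n$, define

$$\Phi_n(j):=\min_{x\in X}\Big\{A_j(x)-A_n(x)+\frac{\|x-z\|^2}{4t}\Big\}.$$

Since $z\in X$, we have $\Phi_n(n)=0\ge E_n-E$. Let $j(n)$ be the smallest $j\in\{K,\dots,n\}$ such that $\Phi_n(j)\ge E_j-E$, and let $y_n\in X$ be the minimizer defining $\Phi_n(j(n))$. Strong convexity gives

$$A_{j(n)}(x)-A_n(x)+\frac{\|x-z\|^2}{4t}\ \ge\ E_{j(n)}-E+\frac{\|x-y_n\|^2}{4t}\qquad(x\in X). \tag{19}$$

Choose $L_n\in\mathcal B_{j(n)}$ with $L_n(y_n)=f^M_{j(n)}(y_n)$. By (7) and (5),

$$L_n(y_n)\ge A_{j(n)}(y_n),\qquad L_n(u_{j(n)})\le A_{j(n)}(u_{j(n)}). \tag{20}$$

We claim that $L_n$ is not an aggregate $A_i$ with $K\le i<j(n)$. If it were, then (20), Young's inequality and (16) would give, for every $x$,

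$$A_i(x)-A_{j(n)}(x)\ \ge\ \langle p_i-p_{j(n)},x-y_n\rangle\ \ge\ E_i-E_{j(n)}-\frac{\|x-y_n\|^2}{4t}.$$

Adding this to (19) yields $\Phi_n(i)\ge E_i-E$, contrary to the minimality of $j(n)$.

Consequently, each $L_n$ is either a linearization $f_k^L$ or a member of the finite set $\mathcal F$ formed by $A_0,\dots,A_{K-1}$ and the linearizations at the centers.

*Step 3: $j(n)\to\infty$.* Otherwise $j(n)$ equals some fixed $j\ge K$ for infinitely many $n\in N$. Put $x=u_j$ in (19), drop the last term, and pass to the limit using (6) and (17). We obtain

$$D_j-D+\frac{\|u_j\|^2}2\Big(\frac1t-\frac1{t_j}\Big)-\frac\sigma{2t}-\frac{\|u_j-z\|^2}{4t}\ \ge\ E_j-E .$$

Now $D_j\le D$ and $2U^2(1/t-1/t_j)\le E-E_j$. It follows that $\sigma/(2t)\le\frac54(E-E_j)$, which contradicts (18).

*Step 4: $y_n\to z$ strongly.* By Step 3 we may shrink $N$ so that $(u_{j(n)},\|u_{j(n)}\|^2)$ converges weakly to some $(z',s')\in\Omega$. Let $\sigma':=s'-\|z'\|^2$. Put $x=z'$ in (19) and apply (17) to both subsequences. Since $E_{j(n)}\to E$, we find

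$$2(\sigma'-\sigma)-\|z'-z\|^2\ \ge\ \limsup_{n\in N}\|z'-y_n\|^2 .$$

By maximality, $\sigma'\le\sigma$. Hence $\sigma'=\sigma$, $z'=z$, and $y_n\to z$ strongly. The slopes $p_{j(n)}$ are bounded, so (17) and (6) give

$$A_{j(n)}(y_n)\to D+\frac{\sigma-\|z\|^2}{2t},\qquad A_{j(n)}(u_{j(n)})\to D-\frac{\sigma+\|z\|^2}{2t}. \tag{21}$$

*Step 5: the contradiction.* Take $r,M$ from Lemma 1 at the point $z$. For large $n\in N$ we have $y_n\in B[z,r]$, and therefore $f_k^L(y_n)\le M-r\|g_k\|$ for every $k$. On the other hand, $L_n(y_n)$ is bounded below, by (20) and (21). Since $\|g_k\|\to\infty$, only finitely many of the $f_k^L$ occur among the $L_n$.

As $\mathcal F$ is also finite, a single continuous affine function $L$ equals $L_n$ for infinitely many $n\in N$. Pass to the limit in (20) along these indices, using $y_n\to z$ and $u_{j(n)}\rightharpoonup z$. By (21),

$$D+\frac{\sigma-\|z\|^2}{2t}\ \le\ L(z)\ \le\ D-\frac{\sigma+\|z\|^2}{2t}.$$

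This is impossible because $\sigma>0$. □

**Proposition 4 (Finitely many stability centers)** *If all iterations from some index on are null steps with center $\hat x$, then $v_k\to0$, $\hat x\in\mathcal S_*$, and $x_k\to\hat x$ strongly.*

*Proof* Since (3) fails and $f_{k+1}^L\in\mathcal B_{k+1}$, we have for $k\ge\bar k$

$$(1-\gamma)v_k\le f(u_k)-f_k^M(u_k)\le f_{k+1}^M(u_{k+1})-f_k^M(u_k)+\|g_{k+1}\|\,\|u_{k+1}-u_k\| .$$

Here $f_k^M(u_k)=D_k-\|u_k\|^2/(2t_k)$, so the difference of model values tends to zero by Lemma 2. By Lemmas 2 and 3, the last term tends to zero along a subsequence. Hence $\liminf_k v_k=0$.

By (8), the nonincreasing sequence $f(\hat x)-D_k$ lies between $v_k/2$ and $v_k$. It therefore tends to zero, and so does $v_k$. Now (9) gives $\hat x\in\mathcal S_*$, and $\|x_{k+1}-\hat x\|^2\le t_{\bar k}v_k\to0$. □

### 4.2 Infinitely many stability centers

Let $k(\ell)$ be the descent step that produces $\hat x_{\ell+1}$. We abbreviate

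$$G_\ell:=\|\hat g_\ell\|,\qquad b_\ell:=f^{\rm best}_{k(\ell)},\qquad C_\ell:=\mathbb X^{\min}_{k(\ell)} .$$

The levels $b_\ell$ lie in $[f_*,f(x_1)]$. Since $\hat x_{\ell+1}\in C_\ell$,

$$f(\hat x_\ell)-b_\ell\le G_\ell\,\|\hat x_{\ell+1}-\hat x_\ell\|. \tag{22}$$

**Lemma 4** *If $Y_\ell\cap C_\ell\subseteq Y_{\ell+1}$ for all large $\ell$, then $\liminf_\ell G_\ell<\infty$.*

*Proof* Suppose that $G_\ell\to\infty$. Apply Lemma 1 at $x_*$. For all large $j$,

$$\hat f_j^L(x_*)\le M-rG_j\le f_*-\tfrac12rG_j. \tag{23}$$

By (22), Proposition 3(b) and the boundedness of $(b_\ell)$,

$$\theta_\ell:=\frac{2\,(f(\hat x_\ell)-f_*)}{rG_\ell}\to0 .$$

Because $G_\ell\to\infty$, infinitely many indices $\ell$ satisfy $G_\ell=\min_{j\ge\ell}G_j$. Take such an index, large enough that $\theta_\ell\le1$ and that (23) and the assumed inclusion hold at all indices $j\ge\ell$. By convexity, the point

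$$z:=(1-\theta_\ell)\hat x_\ell+\theta_\ell x_*$$

belongs to $Y_\ell$. For every $j\ge\ell$,

$$\hat f_j^L(z)\le(1-\theta_\ell)f(\hat x_\ell)+\theta_\ell\big(f_*-\tfrac12rG_j\big)\le f(\hat x_\ell)-\tfrac12\theta_\ell rG_\ell=f_*\le b_j .$$

If $z\in Y_j$, then $z$ also satisfies the angular constraint at $\hat x_j$, so $z\in Y_j\cap C_j\subseteq Y_{j+1}$. By induction, $z\in Y_j$ for all $j\ge\ell$.

Using (14), Proposition 3(b) and the convexity of the squared norm, we get

$$\|z-\hat x_j\|^2\le\|z-x_0\|^2-\|\hat x_\ell-x_0\|^2\le\theta_\ell R^2\qquad(j\ge\ell).$$

Since $\theta_\ell$ can be taken arbitrarily small, $(\hat x_j)$ is a Cauchy sequence. This contradicts Lemma 1. □

**Proposition 5 (Infinitely many stability centers)** *If there are infinitely many descent steps, then $\hat x_\ell\to x_*$ strongly, $(\hat g_\ell)$ is bounded, $v_{k(\ell)}\to0$, and $G_\ell\le\Gamma_\ell$ for all large $\ell$. If moreover $T:=\sup_kt_k<\infty$, then $x_k\to x_*$ strongly.*

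*Proof* We first show that

$$\sum_\ell\frac1{1+G_\ell^2}=\infty. \tag{24}$$

If the series converged, then $G_\ell\to\infty$ while $(\Gamma_\ell)$ stayed bounded. Rule (13) would then give the hypothesis of Lemma 4, whose conclusion contradicts $G_\ell\to\infty$.

By (3), $\gamma v_{k(\ell)}\le f(\hat x_\ell)-b_\ell$. Thus (22) and Proposition 3(b) imply

$$\sum_\ell\frac{v_{k(\ell)}^2}{1+G_\ell^2}\le\frac{R^2}{\gamma^2}. \tag{25}$$

From (24) and (25) we get $\liminf_\ell v_{k(\ell)}=0$. Since $t_k\ge t_{\min}$ and the centers are bounded, (9) gives $\liminf_\ell f(\hat x_\ell)=f_*$. Hence $\hat x_\ell\to x_*$ by Proposition 3(c). Lemma 1 now shows that $(G_\ell)$ is bounded, and so $v_{k(\ell)}\to0$ by (25). Also $\Gamma_\ell\to\infty$ by (24), so eventually $G_\ell\le\Gamma_\ell$.

Suppose now that $T<\infty$, and let $k(\ell)<k\le k(\ell+1)$. These iterations have center $\hat x_{\ell+1}$, and $D_k\ge D_{k(\ell)+1}$ by (10). Since $A_{k(\ell)}\in\mathcal B_{k(\ell)+1}$,

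$$
\begin{aligned}
D_k&\ge\min_{x\in\mathcal H}\Big\{A_{k(\ell)}(x)+\frac{\|x-\hat x_{\ell+1}\|^2}{2T}\Big\}\\
&=f(\hat x_\ell)-\hat e_{k(\ell)}+\langle p_{k(\ell)},\hat x_{\ell+1}-\hat x_\ell\rangle-\frac T2\|p_{k(\ell)}\|^2 .
\end{aligned}
$$

The last expression tends to $f_*$, by (8) and the continuity of $f$ at $x_*$. Therefore $v_k\le2(f(\hat x_{\ell+1})-D_k)$ forces $v_k\to0$. Finally, $\|x_{k+1}-\hat x_{\ell+1}\|^2\le Tv_k\to0$. □

### 4.3 Convergence

We can now state the main result.

**Theorem 1** *Let $X$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, and finite and continuous at every point of $X$. Assume that $\mathcal S_*\ne\emptyset$, and put $x_*=P_{\mathcal S_*}(x_0)$. Run Algorithm 1, including rule (13), with zero tolerances. If it stops, its last center is $x_*$. Otherwise:*

(i) *the stability centers converge strongly to $x_*$, or they are finitely many and the last one is $x_*$;*

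(ii) *they all belong to $B[(x_0+x_*)/2,\ \|x_*-x_0\|/2]$;*

(iii) *if they are finitely many, then $x_k\to x_*$ strongly;*

(iv) *if $\sup_kt_k<\infty$, then $x_k\to x_*$ strongly, whatever the number of centers;*

(v) *the subgradients $\hat g_\ell$ are bounded, and $\|\hat g_\ell\|>\Gamma_\ell$ for only finitely many $\ell$.*

*With positive tolerances, the algorithm stops after finitely many iterations.*

*Proof* If the algorithm stops with zero tolerances, then $v_k=0$. The center is a solution by (9), and it equals $x_*$ by Proposition 3(a).

For an infinite run, (ii) is Proposition 3(a). The remaining items follow from Propositions 4 and 3(a) if there are finitely many centers, and from Proposition 5 otherwise.

Every infinite run has $\liminf_kv_k=0$. By (8) and $t_k\ge t_{\min}$, a stopping test with positive tolerances must therefore be met. □

**Corollary 1** *Under the assumptions of Theorem 1 on $f$, $X$ and $\mathcal S_*$, consider the method of [13], that is, Algorithm 1 without (13).*

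(a) *If the minimal set (11) is used at every descent step, then (i)–(iv) hold.*

(b) *If (B) holds, then (i)–(iv) hold for arbitrary admissible sets. This contains [13, Theorem 1].*

*Proof* In case (a), rule (13) holds automatically. In case (b), the centers lie in the ball of Proposition 3(a), whose proof does not use (13). Taking for $\Gamma$ a bound on the subgradients over that ball makes (13) vacuous. □

Each half of the analysis also applies to an earlier method. In the next corollary the new part is the case of finitely many descent steps. The argument for the other case is the classical one [7].

**Corollary 2 (Classical proximal bundle method)** *Under the assumptions of Theorem 1 on $f$, $X$ and $\mathcal S_*$, replace the projection in Step 3.1 by $\hat x_{\ell+1}=x_{k+1}$, and suppose that the run is infinite. If there are finitely many centers, the last one is a solution and $(x_k)$ converges strongly to it. Otherwise $f(\hat x_\ell)\to f_*$, and if also $\sup_kt_k<\infty$, then $(\hat x_\ell)$ converges weakly to a solution.*

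*Proof* The first case is Proposition 4. In the second case, the values $f(\hat x_\ell)$ are nonincreasing and $\sum_\ell v_{k(\ell)}<\infty$, by (3). Let $z\in\mathcal S_*$ and $k=k(\ell)$. Since $A_k(z)\le f_*$,

$$\|\hat x_{\ell+1}-z\|^2\le\|\hat x_\ell-z\|^2+2t_k\langle p_k,z-x_{k+1}\rangle\le\|\hat x_\ell-z\|^2+2t_k\big(f_*-f(\hat x_\ell)+v_k\big).$$

If $\lim_\ell f(\hat x_\ell)>f_*$, the squared distances would eventually decrease by a fixed positive amount at each step, which is impossible. Hence $f(\hat x_\ell)\to f_*$, and every weak cluster point is a solution.

If $(t_k)$ is bounded, the same inequality shows that $\|\hat x_\ell-z\|$ converges for every $z\in\mathcal S_*$. By Opial's lemma [4], these two properties imply weak convergence to a point of $\mathcal S_*$. □

The following iteration is the method of [6].

**Corollary 3** *Under the assumptions of Theorem 1 on $f$, $X$ and $\mathcal S_*$, let $\hat x_0=x_0$ and $\hat x_{\ell+1}=P_{C_\ell}(x_0)$, where $C_\ell$ is the set (11) with $f_k^{\rm best}$ replaced by $f_*$. Then $\hat x_\ell\to x_*$ strongly.*

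*Proof* The admissibility of (11), Proposition 3, inequality (22) and Lemma 4 use nothing about the levels $b_\ell$ except that they are bounded and at least $f_*$. They therefore apply with $b_\ell=f_*$ and $Y_{\ell+1}=C_\ell$. By Lemma 4, $(G_\ell)$ has a bounded subsequence. Along it, $f(\hat x_\ell)\to f_*$ by (22) and Proposition 3(b). Proposition 3(c) completes the proof. □

## 5 Counterexamples

The set (12) is recommended in [13] because it approximates $\mathcal S_*$ more tightly than (11). We now show that Corollary 1(a) is false for this set.

**Theorem 2** *There exist a separable Hilbert space $\mathcal H$, a continuous convex function $f:\mathcal H\to\mathbb R$, and a bounded closed convex set $X$ with nonempty interior, with the following property. For each $\gamma\in(0,1/5]$, Algorithm 1 with zero tolerances, with the sets (12) and without (13) has an infinite run such that*

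$$f(\hat x_\ell)=1\ \text{ for all }\ell,\qquad f(x_k)\ge0\ \text{ for all }k,\qquad f_*\le-1 .$$

*In this run the bundles have at most two elements and $t_k$ takes two values. The centers converge weakly, but not strongly, to a point that is not a solution.*

*Proof* *The points.* Let $\mathcal H$ be the orthogonal sum of $L^2(\mathbb R)$ and a Hilbert space with orthonormal basis $e,e',\xi_0,\xi_1,\dots$ For $\ell\ge1$, put $s_\ell:=\sum_{i=1}^{\ell}1/i$, and let $w_\ell\in L^2(\mathbb R)$ be the function $\tau\mapsto\exp(-2(\tau-s_\ell)^2)$ divided by its norm. Then $w_\ell\rightharpoonup0$ and $\langle w_j,w_\ell\rangle=\exp(-(s_j-s_\ell)^2)$. Hence

$$0<\delta_\ell:=1-\langle w_\ell,w_{\ell+1}\rangle\le\frac1{(\ell+1)^2},\qquad\langle w_j,w_\ell\rangle\le1-\delta_\ell\quad(j\ne\ell). \tag{26}$$

The centers will be $y_0:=0$ and $y_\ell:=a_\ell e+w_\ell$ for $\ell\ge1$, where $a_\ell:=2-1/\ell$. For $j,\ell\ge1$ we have $2\le\|y_\ell\|^2\le5$ and

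$$\langle y_\ell,y_{\ell+1}-y_\ell\rangle=\frac{a_\ell}{\ell(\ell+1)}-\delta_\ell\ge0,\qquad 0<\frac{\langle y_\ell,y_j\rangle}{\|y_\ell\|^2}<2. \tag{27}$$

Put $h:=15e+e'$. The trial points will be

$$z_0:=0,\qquad z_k:=h+\xi_k\quad(k\text{ odd}),\qquad z_k:=2h+\xi_k\quad(k\ge2\text{ even}).$$

Let $X$ be the closed convex hull of the points $y_\ell$, the points $z_k$ and the ball $B[h,1/9]$. We call all these points the *generators* of $X$. Since $X\subseteq B[0,31]$, its squared diameter is less than $\kappa:=4000$.

*The function.* For $\ell\ge0$, define

$$\rho_\ell:=\frac{15a_{\ell+1}}{1+a_{\ell+1}^2}-2\in[4,\tfrac{11}2],\qquad\lambda_\ell:=\rho_\ell e'+5\xi_{2\ell}-3\xi_{2\ell+1},$$

$$L_{2\ell}(x):=1-\frac{\langle y_{\ell+1},x\rangle}{\|y_{\ell+1}\|^2}+\langle\lambda_\ell,x\rangle,\qquad L_{2\ell+1}(x):=-1+\big\langle\xi_{2\ell+1}-(3+\kappa^{-1})\xi_{2\ell+2},\,x\big\rangle .$$

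The slopes of the $L_k$ and the vectors $\lambda_\ell$ have norm at most $9$, and $L_k(h)=-1$ for all $k$. The values at the other points are as follows, where $i\ge1$ and $i\notin\{k,k+1\}$.

| | at $0$ | at $y_j$, $j\ge1$ | at $z_k$, if $k\ge1$ | at $z_{k+1}$ | at $z_i$ |
|---|---|---|---|---|---|
| $L_k$, $k$ even | $1$ | in $(-1,1)$ | $2$ | $-4$ | $-1$ or $-3$ |
| $L_k$, $k$ odd | $-1$ | $-1$ | $0$ | $-4-\kappa^{-1}$ | $-1$ |

In particular,

$$L_k\ge-3\ \text{ at every generator other than } z_{k+1}. \tag{28}$$

The functional $\langle\lambda_\ell,\cdot\rangle$ vanishes at each $y_j$, is at least $1$ at each $z_k$ with $k\ge1$, and is at least $3$ on $B[h,1/9]$. Hence

$$\langle\lambda_\ell,x\rangle\ge0\qquad(x\in X). \tag{29}$$

For $\ell\ge1$, let

$$S_\ell(x):=1+\frac3{\delta_\ell}\big(\langle w_\ell,x\rangle-1\big).$$

Then $S_\ell(y_\ell)=1$. By (26), $S_\ell\le-2$ at every other $y_j$, at every $z_k$, and at $h$.

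Let $f$ be the supremum of all the functions $L_k$ and $S_\ell$. At a fixed $x$, the values $L_k(x)$ are bounded, and $S_\ell(x)\le1$ for large $\ell$ because $w_\ell\rightharpoonup0$. So $f$ is finite, convex and lower semicontinuous, and hence continuous. It attains its minimum on the weakly compact set $X$.

The values above show that $f_*\le f(h)=-1$, that $f(0)=L_0(0)=1$, and that for $k,\ell\ge1$

$$f(y_\ell)=S_\ell(y_\ell)=1,\qquad f(z_k)=L_k(z_k)=\begin{cases}0,&k\text{ odd},\\2,&k\text{ even}.\end{cases}$$

We may thus let the oracle return the linearization $L_k$ at $z_k$ for $k\ge0$, and $S_\ell$ at $y_\ell$ for $\ell\ge1$.

*The run.* Take $x_0=0$ and $t_{\min}=\kappa$. Let $t_k=\kappa$ for even $k$ and $t_k=\kappa^2$ for odd $k$. Use the smallest bundles allowed by Step 4.

We claim that iteration $k$ has center $c_k:=y_{\lceil k/2\rceil}$, produces $x_{k+1}=z_{k+1}$, and is a descent step exactly when $k$ is even. The choice of $t_k$ is then consistent with Step 3. We claim also that the aggregate is

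$$\tilde A_k(x):=L_k(z_{k+1})+\frac1{t_k}\langle c_k-z_{k+1},x-z_{k+1}\rangle .$$

We first record two properties of these functions. By the bound on the diameter, on $X$ we have $\tilde A_k\le-3$ for even $k$ and $\tilde A_k\le-4$ for odd $k$. Together with (28) and $\tilde A_k(z_{k+1})=L_k(z_{k+1})$, this gives

$$\tilde A_k\le L_k\quad\text{on }X. \tag{30}$$

Next, for $k\ge1$,

$$\tilde A_{k-1}(z_{k+1})\le L_k(z_{k+1}). \tag{31}$$

For even $k$, this follows from $\tilde A_{k-1}\le-4$ on $X$. For odd $k$, we use $\langle c_{k-1},h\rangle\le30$ and $\|h\|^2=226$ to get

$$\tilde A_{k-1}(z_{k+1})=-4+\frac1\kappa\langle c_{k-1}-h-\xi_k,\ h+\xi_{k+1}-\xi_k\rangle\le-4-\frac{195}\kappa .$$

Assume now that the claims hold for all iterations before $k$ and that the current center is $c_k$. The model is $\max\{L_k,\tilde A_{k-1}\}$, or $L_0$ if $k=0$. By (30) and (31), it majorizes $\tilde A_k$ on $X$ and agrees with it at $z_{k+1}$. That point minimizes $\tilde A_k+\|\cdot-c_k\|^2/(2t_k)$ over $\mathcal H$. Hence $x_{k+1}=z_{k+1}$ and $A_k=\tilde A_k$.

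If $k$ is odd, then $f(x_{k+1})=2>f(c_k)$. The step is null, and $c_{k+1}=c_k$ as claimed.

If $k=2\ell$, then $v_k=5$ and $f(x_{k+1})=0\le1-5\gamma$. This is a descent step, with $f_k^{\rm best}=0$. The point $y_{\ell+1}$ belongs to the set (12), for the following reasons:

- $L_k(y_{\ell+1})=0$, and $\tilde A_{k-1}(y_{\ell+1})\le-4$ if $k\ge2$;
- the linearization at the center is $L_0$ if $\ell=0$ and $S_\ell$ otherwise, and it is nonpositive at $y_{\ell+1}$;
- the angular constraint is trivial if $\ell=0$ and follows from (27) otherwise.

On the other hand, every point $x$ of (12) satisfies $L_k(x)\le0$. By (29), this implies $\langle y_{\ell+1},x\rangle\ge\|y_{\ell+1}\|^2$. So $y_{\ell+1}$ is the projection of $x_0=0$ onto (12), and the induction is complete.

The run is infinite because $v_k\ge5$ for all $k$. Finally, $y_\ell\rightharpoonup2e$, while $\|y_\ell-2e\|\ge1$ and $f(2e)\ge L_0(2e)=0>f_*$. □

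**Remark 1** Proposition 4 relies on the bundle being made of functions generated by the method. Finite-dimensional analyses often allow any convex minorant of $f$ that majorizes the latest linearization and the latest aggregate; see [8, Assumption A]. Without (B), Proposition 4 is false for that larger class of models.

To see this, keep $w_k$ and $S_k$ as above for $k\ge1$, and put

$$Q_k(x):=-\frac1k-\langle w_k,x\rangle\quad(k\ge1),\qquad S_0(x):=\frac12-3\langle w_1,x\rangle .$$

Let $f$ be the supremum of all the $Q_k$ and $S_k$. As before, $f$ is finite, convex and continuous. Since $Q_k\to0$ pointwise, $f\ge0$. Moreover $f(w_1/3)=0$, $f(0)=S_0(0)=1/2$, and $f(w_k)=S_k(w_k)=1$.

Take $X=\mathcal H$, $x_0=0$ and $t_k=1$. Use the models $\max\{Q_1,S_0\}$ for $k=0$ and $\max\{Q_{k+1},Q_k,S_k\}$ for $k\ge1$. By (26), the $k$-th model agrees with $Q_{k+1}$ at $w_{k+1}$. Hence $x_{k+1}=w_{k+1}$ and $A_k=Q_{k+1}$. If the oracle returns $S_k$ at $x_k$, these models belong to the larger class. Yet every step is null, and the center $0$ is not a solution.

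## 6 Concluding remarks

For a convex objective that is finite and continuous at every feasible point and attains its minimum, the method of [13] with its minimal projection set converges strongly to the nearest solution. No bound on the subdifferential is needed. Adding valid constraints to the projection set can destroy convergence, and rule (13) prevents this while restricting only finitely many descent steps.

The analysis of null steps does not depend on how the centers are chosen, which is why it also covers the classical method. It does require models built from generated linearizations and aggregates. The removal of (B) concerns infinite-dimensional spaces, and our arguments give no rate of convergence.
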